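\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\KL}{KL}

\title{\bf Separable Covariance Estimation without Normality:\\ Sample Complexity from Moment Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separable covariance of a Gaussian $p\times q$ matrix, $p\ge q$, can be estimated from roughly $p/q$ observations, because each observation acts as $q$ replicates of a $p$-vector. We determine how much of this gain remains when only the moments of linear functionals are controlled. Suppose that their $L_s$ norms are at most $h(s)$ times their standard deviations, where $h(s)^2/s\ge1$ is nondecreasing and $h(4)<\infty$. We show that one matrix is then worth $r=1\vee\sup_{4\le s\le q}s^2/h(s)^2$ replicates in the worst case. For arbitrary positive definite factors and small $\varepsilon$, the minimax sample size for relative spectral error $\varepsilon$ is of order $p/(r\varepsilon^2)$, up to a factor $\log^4(ep)$. For sub-Weibull tails of index $\theta<2$ there is no logarithmic gap, and the order is $\varepsilon^{-2}p/q^{(2-2/\theta)_+}$. The same results hold for tensors of any fixed order. The upper bound uses a doubling scheme with a trimming step that requires exhaustive search. When $1\le\theta<2$, $q\ge\log p$ and the sample size is polynomial in $p$, trimming is unnecessary, and the estimator is tuning-free and runs in polynomial time. For well-conditioned bandable factors we also obtain the minimax Frobenius rate for every such $h$, and the minimax spectral rate under a regularity condition on $h$.
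\end{abstract}

\section{Introduction}
Measurements on a spatial grid, multichannel signals and images are naturally recorded as matrices or higher-order arrays. A single array often has far more entries than the study has subjects. Its covariance can then be estimated only under a structural assumption.

The usual assumption is separability. For a random matrix $X\in\mathbb R^{p\times q}$ with $p\ge q$, it states that $\cov\{\vecc(X)\}=\Sigma_2\otimes\Sigma_1$. Separability helps in two ways. It lowers the number of parameters from order $p^2q^2$ to order $p^2$. It also turns the $q$ columns, after whitening, into uncorrelated vectors with common covariance $\Sigma_1$. Under normality these vectors are independent, so $n$ matrices supply $nq$ replicates. \citet{FORW} proved that the maximum likelihood estimator, computed by the flip-flop algorithm of \citet{Dut}, is accurate once $n$ exceeds $p/q$ by logarithmic factors, whatever the conditioning of $\Sigma_1$ and $\Sigma_2$. They also treated Gaussian tensors, for which \citet{HC} obtained the optimal sample threshold.

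Without normality, uncorrelated columns may be strongly dependent, and it is not clear how many replicates they represent. \citet{LP} analyzed partial trace estimators under high moments and bounds on the eigenvalues of the factors. \citet{LT} assumed a kurtosis matrix dominated by the Gaussian one, and \citet{PR} assumed an inequality of Hanson--Wright type. The last two conditions restrict the dependence among the entries directly. \citet{ZSK} posed the problem in a distribution-free form, with separability and tail conditions as the only probabilistic assumptions. They worked with bandable factors in the sense of \citet{BL} and \citet{CZZ}, and stated different upper bounds for sub-Gaussian data, for a finite fourth moment, and for other moment orders. Their lower bound uses Gaussian laws, so it does not show whether the best rate really depends on the tails. \citet{SCQ} studied bandable tensors without separability. For an unstructured vector the tails do not matter: a fourth moment condition on linear functionals already permits the Gaussian rate \citep{AZ,OR}.

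In this paper we show that under separability the tails determine the order of the sample size, and we give the dependence explicitly. Under Assumption \ref{as:h} on the moments of linear functionals, a matrix is worth $r(q)$ replicates, with $r$ defined in \eqref{eq:r}. For sub-Weibull tails of index $\theta<2$, the number of $p\times p$ matrices needed for a small constant relative error is of order $p^{2/\theta-1}$ if $\theta\ge1$, and of order $p$ if $\theta\le1$. The gain from replication therefore disappears completely at sub-exponential tails. If linear functionals have Gaussian moment growth up to order $s_0$ and nothing is assumed beyond it, the number is of order $p/s_0$, uniformly over $4\le s_0\le p^{1-\beta}$ for fixed $\beta>0$. For general moment growth, including the sub-Gaussian case, our bounds agree up to a power of $\log p$. These results allow arbitrary positive definite factors and tensors of any fixed order.

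The lower bound comes from distributions that satisfy the moment condition but carry no more information than about $r(q)$ Gaussian vectors. The upper bound has two parts. A doubling scheme whitens the rows and columns without an initial estimate. Each of its steps estimates the mean of a random positive semidefinite matrix, which we analyze by the barrier method of \citet{BSS}, in the randomized form due to \citet{SV}. The closest earlier result here is that of \citet{You}. He also imposes conditions on compressions to subspaces, and obtains a sample size proportional to the dimension. We need sample sizes that are a fractional power of the dimension, with no logarithmic loss and with optimal dependence on the accuracy.

Section \ref{sec:method} defines the estimator, and Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:band} treats bandable factors. Section \ref{sec:disc} lists what remains open. All proofs are in the Supplementary File.

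\medskip
\noindent{\bf Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\preceq$ for the Loewner order. For a random scalar, vector or matrix $A$, let $\|A\|_{L_s}=(\E\|A\|^s)^{1/s}$. The minimum and maximum of $a,b$ are $a\wedge b$ and $a\vee b$, and $a_+=a\vee0$. Constants $c,C>0$ may change between occurrences, and their dependence on parameters is given in each statement. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Methodology}\label{sec:method}
Let $X_1,\dots,X_n$ be independent copies of a centered array $X\in\mathbb R^{p_1\times\dots\times p_d}$ with
\[
\Sigma=\cov\{\vecc(X)\}=\Sigma_d\otimes\dots\otimes\Sigma_1,
\]
where the factors are positive definite and otherwise arbitrary. Put
\[
D=p_1\cdots p_d,\qquad p=\max_jp_j,\qquad q=p\wedge(D/p).
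\]
For a matrix, $p$ and $q$ are the longer and the shorter side. For every mode $j$ we have $p_j\wedge(D/p_j)=p_j\wedge q$. We measure accuracy by the relative spectral error
\[
\Delta(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|,
\]
which is the largest relative error in the variance of a linear functional of $X$.

\subsection{Trimmed Average}
Let $A_1,\dots,A_n$ be positive semidefinite and let $t\ge0$ be an integer. For a set $T$ of indices write $S_T=n^{-1}\sum_{i\notin T}A_i$. Define
\begin{equation}\label{eq:trim}
\Trim_t(A_1,\dots,A_n)=S_{\hat T},\qquad
\hat T\in\operatorname*{argmin}_{|T|\le t}\ \max_{|T'|\le t}\lambda_{\max}(S_{T'}^{-1}S_T).
\end{equation}
Ties are broken by a fixed ordering of the sets, and $\hat T=\emptyset$ if some $S_T$ with $|T|\le t$ is singular. This is a one-sided, affine invariant form of the resilience criterion of \citet{SCV}. Replacing each $A_i$ by $GA_iG^\T$, with $G$ invertible, leaves $\hat T$ unchanged. For $t=0$ we recover the ordinary average.

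\subsection{Doubling Estimator}\label{sec:doubling}
Fix a mode $j$. Unfold each $X_i$ along this mode and keep the first $q'=p_j\wedge q$ columns. Call the resulting $p_j\times q'$ matrix $U_i$, and let $U_i[k,m]$ be its upper left $k\times m$ block. Set $J=\lceil\log_2q'\rceil$ and $m_l=2^l\wedge q'$. Split the sample into batches $\mathcal B_1,\dots,\mathcal B_J$ with
\[
|\mathcal B_l|=\Big\lfloor\frac{n}{4(J-l+1)^2}\Big\rfloor,
\]
and a final batch $\mathcal B$ that holds the remaining observations. There are at least $n/2$ of these.

Let $t(k)$ be the trimming level used for $k\times k$ matrices. Start from the scalars $M_0=M_0'=1$, and for $l=1,\dots,J$ compute
\begin{align*}
M_l&=\Trim_{t(m_l)}\big\{U_i[m_l,m_{l-1}]\,(M_{l-1}')^{-1}\,U_i[m_l,m_{l-1}]^\T: i\in\mathcal B_l\big\},\\
M_l'&=\Trim_{t(m_l)}\big\{U_i[m_{l-1},m_l]^\T\,M_{l-1}^{-1}\,U_i[m_{l-1},m_l]: i\in\mathcal B_l\big\}.
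\end{align*}
Then put $\tilde\Sigma_j=\Trim_{t(p_j)}\{U_i(M_J')^{-1}U_i^\T:i\in\mathcal B\}$. Each update has the form of a flip-flop step. The difference is that it uses only the rows or columns that have already been whitened, and doubles their number.

Finally, let $\hat\sigma^2$ be the average of the squared $(1,\dots,1)$ entries of $X_1,\dots,X_n$, and define
\begin{equation}\label{eq:est}
\hat\Sigma=\hat\sigma^2\,\frac{\tilde\Sigma_d}{(\tilde\Sigma_d)_{11}}\otimes\dots\otimes\frac{\tilde\Sigma_1}{(\tilde\Sigma_1)_{11}}.
\end{equation}
If an inverse or a quotient is undefined, set $\hat\Sigma=I$.

\section{Theoretical Results}\label{sec:theory}
\subsection{Notation}
A \emph{moment profile} is a function $h:[2,\infty)\to[1,\infty]$ such that $h(s)^2/s$ is nondecreasing and at least $1$, and $h(4)<\infty$.

\begin{assumption}\label{as:h}
For a moment profile $h$, the centered array $X$ satisfies
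\[
\|\langle H,X\rangle\|_{L_s}\le h(s)\,\|\langle H,X\rangle\|_{L_2}\qquad\text{for all arrays $H$ and all }s\ge2.
\]
\end{assumption}

The value $h(s)=\infty$ imposes no condition at $s$. The assumption is preserved by linear maps, and Gaussian laws satisfy it for every profile. Let $\mathcal P(h)$ be the class of laws that satisfy it and have a separable positive definite covariance. Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has $\Delta\le\varepsilon$ with probability at least $2/3$ under every law in $\mathcal P(h)$.

Define the \emph{number of effective replicates}
\begin{equation}\label{eq:r}
r(m)=1\vee\sup_{4\le s\le m}\frac{s^2}{h(s)^2},
\end{equation}
with $r(m)=1$ for $m<4$. This function is nondecreasing, $1\le r(m)\le m$, and
\begin{equation}\label{eq:rgrowth}
r(m)\le4(m/\ell)\,r(\ell)\qquad(1\le\ell\le m).
\end{equation}
To see \eqref{eq:rgrowth}, take $4\le s\le m$ and $s'=s\ell/m$. If $s'\ge4$, then $s^2/h(s)^2\le(m/\ell)s'^2/h(s')^2$. Otherwise $s^2/h(s)^2\le s<4m/\ell$.

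We call $h$ \emph{regular} if there are $\beta\in(0,1]$ and $C_h$ such that
\begin{equation}\label{eq:regular}
r(m)\le C_h(m/\ell)^{1-\beta}r(\ell)\qquad(1\le\ell\le m).
\end{equation}
Two examples are of particular interest. In both, $K\ge1$.
\begin{itemize}
\item \emph{Sub-Weibull tails of index $\theta\in(0,2]$}: $h(s)=Ks^{1/\theta}$. Here $r(m)\asymp m^\gamma$ with $\gamma=(2-2/\theta)_+$. The profile is regular when $\theta<2$.
\item \emph{Gaussian growth up to order $s_0\ge4$}: $h(s)=K\sqrt s$ for $s\le s_0$, and $h(s)=\infty$ for $s>s_0$. Here $r(m)\asymp m\wedge s_0$, with constants depending only on $K$.
\end{itemize}
For $\beta\in(0,1]$ we also write
\begin{equation}\label{eq:L}
L_\beta=\max_{1\le\ell\le p}\Big(\frac p\ell\Big)^\beta\frac{\ell}{r(\ell\wedge q)}.
\end{equation}

\subsection{Main Results}
\subsubsection{Convergence Rate of the Doubling Estimator}
The first theorem applies to every moment profile.

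\begin{theorem}\label{th:upper}
There are constants $C_0,C$, depending only on $d$ and $h(4)$, with the following property. Let $\beta\in(0,1]$ and $t(k)=\lceil C_0\beta^{-2}L_\beta(k/p)^\beta\rceil$. If $n\ge C\beta^{-4}L_\beta$, then under every law in $\mathcal P(h)$ the estimator \eqref{eq:est} satisfies
\[
\Delta(\hat\Sigma)\le\frac C\beta\sqrt{\frac{L_\beta}{n}}
\]
with probability at least $2/3$.
\end{theorem}

We do not know how to solve \eqref{eq:trim} in polynomial time. For light tails this step can be omitted. The estimator then has no tuning parameter and consists of $O(d\log(2q))$ rounds of matrix products and inversions.

\begin{theorem}\label{th:fast}
Let $h(s)=Ks^{1/\theta}$ with $1\le\theta<2$, let $\gamma=2-2/\theta$, and fix $c_1\ge1$. There is a constant $C=C(d,K,\theta,c_1)$ with the following property. If $q\ge\log p$ and $Cp/q^\gamma\le n\le p^{c_1}$, then under every law in $\mathcal P(h)$ the estimator \eqref{eq:est} with $t(\cdot)\equiv0$ satisfies
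\[
\Delta(\hat\Sigma)\le C\sqrt{\frac{p}{nq^\gamma}}
\]
with probability at least $2/3$.
\end{theorem}

\subsubsection{Overall Lower Bound}
The next theorem shows that no procedure can extract more than order $r(q)$ replicates from each observation.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for every moment profile, every array format and every $0<\varepsilon\le c$,
\[
n^*(\varepsilon)\ge\frac{c\,p}{r(q)\,\varepsilon^2}.
\]
The bound holds even if all factors except the largest are known to be identity matrices.
\end{theorem}

\subsection{Sample Complexity}
Combining Theorems \ref{th:upper} and \ref{th:lower} gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $0<\varepsilon\le c$, with $c$ as in Theorem \ref{th:lower}.
\begin{enumerate}
\item[(a)] For every moment profile, with constants depending only on $d$ and $h(4)$,
\[
\frac{p}{r(q)\varepsilon^2}\lesssim n^*(\varepsilon)\lesssim\frac{p}{r(q)}\Big\{\frac{\log^2(ep)}{\varepsilon^2}+\log^4(ep)\Big\}.
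\]
\item[(b)] If $h$ is regular, then $n^*(\varepsilon)\asymp p/\{r(q)\varepsilon^2\}$, with constants depending only on $d$ and $h$. In particular, for sub-Weibull tails of index $\theta<2$,
\[
n^*(\varepsilon)\asymp\frac{p}{q^{(2-2/\theta)_+}\,\varepsilon^2}.
\]
\item[(c)] For Gaussian growth up to order $s_0$, if $q\wedge s_0\le p^{1-\beta}$ for some $\beta\in(0,1]$, then
\[
n^*(\varepsilon)\asymp\frac{p}{(q\wedge s_0)\,\varepsilon^2},
\]
with constants depending only on $d$, $K$ and $\beta$.
\end{enumerate}
\end{corollary}

The corollary separates the two benefits of separability. The reduction from $D$ to $p$ observations needs only a fourth moment. The further reduction to $p/r(q)$ is unbounded only if moments of unbounded order are controlled. For tensors the gain stops at $r(p)$, however many fibers the array contains.

\begin{remark}
An unknown mean changes none of these orders. The differences $(X_{2i}-X_{2i-1})/\sqrt2$ are centered, have covariance $\Sigma$, and satisfy Assumption \ref{as:h} with profile $\sqrt2h$. This changes $r$ by a factor of at most $2$.
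\end{remark}

\section{Bandable Covariance Estimation}\label{sec:band}
We now turn to the covariance class of \citet{ZSK}. Fix $\varepsilon_0\in(0,1)$ and $C_1>0$. For $\alpha>0$, let $\mathcal M(\alpha)$ consist of the symmetric matrices $(\sigma_{il})$ with eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$ and $|\sigma_{il}|\le C_1|i-l|^{-\alpha-1}$ for $i\ne l$. Consider the laws in $\mathcal P(h)$ with $\Sigma_j\in\mathcal M(\alpha_j)$ for all $j$. Over this class, let
\[
R_\F=\inf_{\hat\Sigma}\sup\frac{\E\|\hat\Sigma-\Sigma\|_\F^2}{D},\qquad
R_2=\inf\Big\{x:\inf_{\hat\Sigma}\sup\Pr\big(\|\hat\Sigma-\Sigma\|^2>x\big)\le\tfrac13\Big\}.
\]
Define
\[
v(k)=\frac{k}{n\,r(k\wedge q)},\qquad
\psi_j(u)=\min_{1\le k\le p_j}\big\{v(k)+\mathbf 1(k<p_j)\,k^{-u}\big\}.
\]

\begin{theorem}\label{th:band}
For every moment profile and all $n,p_1,\dots,p_d\ge1$,
\[
R_\F\asymp\sum_{j=1}^d\psi_j(2\alpha_j+1).
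\]
If $h$ is regular, then also
\[
R_2\asymp1\wedge\Big\{\sum_{j=1}^d\psi_j(2\alpha_j)+\frac{\log p}{n}\Big\}.
\]
The constants depend only on $d$, $h(4)$, $\varepsilon_0$, $C_1$ and the $\alpha_j$, and for $R_2$ also on the constants in \eqref{eq:regular}.
\end{theorem}

The number of replicates is now limited by the bandwidth as well as by $q$, so the tails enter the exponent of $n$. For example, take sub-Weibull $p\times p$ matrices, $\alpha=\alpha_1\wedge\alpha_2$ and $n^{1/(2\alpha)}\le p\le e^n$. Then
\[
R_\F\asymp n^{-\frac{2\alpha+1}{2\alpha+2/\theta}}\quad(1\le\theta\le2),\qquad
R_2\asymp n^{-\frac{2\alpha}{2\alpha+2/\theta-1}}+\frac{\log p}n\quad(1\le\theta<2).
\]
At $\theta=1$ these are the rates of \citet{CZZ} for vectors. At $\theta=2$ the Frobenius rate is $1/n$.

\begin{remark}
Theorem \ref{th:band} gives $R_\F\gtrsim1/n$ for sub-Gaussian data. The sub-Gaussian upper bound in Section 3.2.1 of \citet{ZSK} can be smaller: it is $n^{-5/4}$ when $p=q\asymp\sqrt n$ and $\alpha_1=\alpha_2=2$. That bound therefore needs an additional assumption. For a direct example, let $X=\xi G$, where $G$ is a standard Gaussian matrix and $\xi^2\in\{1/2,3/2\}$ is independent of $G$. The covariance is $(\E\xi^2)I$, and $\E\xi^2$ cannot be estimated with squared error $o(1/n)$ even when the $\xi_i$ are observed. Their proof uses Corollary 2.8 of \citet{Zaj}, which would give $\operatorname{var}\|X\|_\F^2=O(D)$. In this example the variance is of order $D^2$. Their lower bound is not affected.
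\end{remark}

\section{Discussion}\label{sec:disc}
Under Assumption \ref{as:h}, the function $r$ governs the minimax behavior of separable covariance estimation, with or without bandability. This is a worst-case statement, and a particular heavy-tailed model with independent entries may allow faster rates. Our least favorable laws are sums of Gaussian noise and a random low-rank matrix. Faster rates require an assumption that excludes dependence of this kind.

Three questions remain open. First, Corollary \ref{cor:main}(a) leaves a polylogarithmic gap for profiles that are not regular, including the sub-Gaussian one. Second, outside the range of Theorem \ref{th:fast}, we have not shown that the optimal rate for arbitrary factors is attainable in polynomial time. Third, we have treated the order $d$ as fixed.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
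\begin{center}{\Large\bf Supplementary File}\end{center}

\section{Notation}
Let $\mu_s$ be the $L_s$ norm of a standard normal variable. For $s\ge2$ we use the standard bounds
\begin{equation}\label{eq:gauss}
s/e\le\mu_s^2\le s/2,\qquad\|\chi^2_m\|_{L_{s/2}}\le m+s.
\end{equation}
We also use the Lieb--Thirring inequality \citep[Chapter IX]{Bha}: for positive definite $R,H$ and an integer $\nu\ge1$,
\begin{equation}\label{eq:LT}
\tr(R^{1/2}HR^{1/2})^\nu\le\tr(R^\nu H^\nu).
\end{equation}
Projections are always orthogonal. For the testing bounds of Le Cam, Fano and Assouad, see \citet[Chapter 2]{Tsy}.

\section{Lemmas and their Proofs}
The first lemma shows how $r$ enters the upper bounds. Its proof compares weak and strong moments by Gaussian averaging; see \citet{LN} for such comparisons for random vectors.

\begin{lemma}\label{lem:norm}
Let $U\in\mathbb R^{k\times m}$ satisfy Assumption \ref{as:h} and have positive definite covariance $\Omega_2\otimes\Omega_1$. Let $M$ be a fixed positive definite matrix, and suppose that the ratio of the largest to the smallest eigenvalue of $M^{-1}\Omega_2$ is at most $\omega$. Put $A=UM^{-1}U^\T$ and $\tilde A=(\E A)^{-1/2}A(\E A)^{-1/2}$. Then $\E A=\tr(M^{-1}\Omega_2)\Omega_1$, and $\|x^\T\tilde Ax\|_{L_2}\le h(4)^2$ for unit vectors $x$. For every projection $P$ of rank $\ell$ and every $s\ge4$,
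\begin{align}
\|P\tilde AP\|_{L_{s/2}}&\le e^2\omega\,h(s)^2\Big(1+\frac\ell s\Big)\Big(\frac1m+\frac1s\Big),\label{eq:comp1}\\
\|P\tilde AP\|_{L_2}&\le C\omega\,\frac{\ell}{r(\ell\wedge m)},\label{eq:comp2}
\end{align}
where $C$ depends only on $h(4)$.
\end{lemma}

\begin{proof}
Let $Y=\Omega_1^{-1/2}U\Omega_2^{-1/2}$ and $W=\Omega_2^{1/2}M^{-1}\Omega_2^{1/2}$. Since $Y$ has identity covariance, $\E(YWY^\T)=\tr(W)I$. This gives the formula for $\E A$, and
\[
\tilde A=YWY^\T/\tr(W)\preceq\omega\,YY^\T/m.
\]
The variable $x^\T\tilde Ax$ is a convex combination of variables $(x^\T Yy)^2$ with $\|y\|=1$, so its $L_2$ norm is at most $h(4)^2$.

Regard $Z=PY$ as an $\ell\times m$ matrix. Let $g\in\mathbb R^\ell$ and $g'\in\mathbb R^m$ be standard Gaussian vectors, independent of each other and of $Z$. Fix $Z$, with top singular vectors $x,y$. The conditional mean of $g^\T Zg'$ given $\langle g,x\rangle$ and $\langle g',y\rangle$ is $\|Z\|\langle g,x\rangle\langle g',y\rangle$. Jensen's inequality therefore gives
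\[
\mu_s^2\|Z\|_{L_s}\le\|g^\T Zg'\|_{L_s}.
\]
Conditioning instead on $g,g'$ and using Assumption \ref{as:h} gives
\[
\|g^\T Zg'\|_{L_s}\le h(s)\|g\|_{L_s}\|g'\|_{L_s}\le h(s)\sqrt{(\ell+s)(m+s)}.
\]
With \eqref{eq:gauss}, these inequalities prove \eqref{eq:comp1}. If $4\le s\le\ell\wedge m$, the right side of \eqref{eq:comp1} is at most $4e^2\omega\ell h(s)^2/s^2$. For $s=4$ it is always at most $2e^2\omega h(4)^2\ell$. Taking the best of these bounds gives \eqref{eq:comp2}.
\end{proof}

The second lemma converts bounds on compressions into a deviation inequality without a logarithm. We use a potential built from a power of the resolvent, as \citet{ALO} and \citet{LS} did for sparsification.

\begin{lemma}\label{lem:barrier}
Let $A,A_1,\dots,A_n$ be i.i.d.\ positive semidefinite $k\times k$ matrices with $\E A=I$ and $\|x^\T Ax\|_{L_2}\le\kappa$ for all unit vectors $x$. Suppose that, for some $a\ge2$, $\beta\in(0,1]$ and $L$,
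\begin{equation}\label{eq:hered}
\|PAP\|_{L_a}\le L(\ell/k)^\beta\qquad\text{for every $\ell$ and every projection $P$ of rank $\ell$.}
\end{equation}
Let $t$ be an integer with $C_2\beta^{-2}L\le t\le n$, where $C_2$ is a sufficiently large absolute constant, and put $\eta=\sqrt{t/n}$. The following hold with constants depending only on $\kappa$.
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-t}$, $S_T\preceq(1+C\eta)I$ for some $T$ with $|T|\le t$.
\item[(b)] With probability at least $1-1/t-n5^{-a}$, $S_\emptyset\preceq(1+C\eta)I$.
\item[(c)] With probability at least $1-2e^{-t}$, $S_T\succeq(1-C\eta)I$ for all $T$ with $|T|\le t$.
\item[(d)] If $\eta\le c$, then $\|\Trim_t(A_1,\dots,A_n)-I\|\le C\eta$ with probability at least $1-4e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (The potential).} Let $\nu=\lceil2/\beta\rceil$ and $V=n\eta=t/\eta$. For symmetric $S$ define
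\[
\Phi(S)=\min_{u>\lambda_{\max}(S)}\Big[u+\frac{V}{\nu k}\tr\{V(uI-S)^{-1}\}^\nu\Big].
\]
Then $\Phi(S)\ge\lambda_{\max}(S)$ and $\Phi(0)\le2V$. Also $\Phi$ is nondecreasing in the Loewner order, because the ordered eigenvalues are. At the minimizing $u$, the matrix $R=V(uI-S)^{-1}$ satisfies the first-order condition $\tr R^{\nu+1}=k$. For $A\succeq0$ put
\[
B=R^{1/2}AR^{1/2}/V,\qquad b=\nu\|B\|,\qquad w=\tr(R^{\nu+1}A)/k.
\]
We claim that
\begin{equation}\label{eq:step}
\Phi(S\pm A)\le\Phi(S)+(\pm1+3b)\,w\qquad\text{whenever }b\le1/2.
\end{equation}
Since $\|B\|<1$, the same $u$ is admissible for $S\pm A$, and
\[
V(uI-S\mp A)^{-1}=R^{1/2}(I\mp B)^{-1}R^{1/2}.
\]
For $\nu\ge2$ and $|x|\le1/(2\nu)$, Taylor's formula gives $(1-x)^{-\nu}\le1+\nu x+3\nu^2x^2$. Hence $(I\mp B)^{-\nu}\preceq I+\nu(\pm1+3b)B$. Now \eqref{eq:step} follows from \eqref{eq:LT} and $V\tr(R^\nu B)=kw$.

\medskip
\noindent\textbf{Step 2 (Moments of one increment).} Keep $S$ fixed and let $A$ be random. The matrix $R^{\nu+1}/k$ has trace one, so $w$ is a convex combination of variables $x^\T Ax$ with $\|x\|=1$. The $i$th largest eigenvalue of $R$ is at most $(k/i)^{1/(\nu+1)}\le(k/i)^{\beta/2}$.

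For $\ell=1,2,4,\ldots\le k$, let $P_\ell$ project onto the eigenvectors of $R$ with indices $\ell\le i<2\ell$, $i\le k$. Its rank is at most $\ell$, and $R\preceq\sum_\ell(k/\ell)^{\beta/2}P_\ell$. Therefore
\[
\|R^{1/2}AR^{1/2}\|=\|A^{1/2}RA^{1/2}\|\le\sum_\ell(k/\ell)^{\beta/2}\|P_\ell AP_\ell\|.
\]
By \eqref{eq:hered}, $\|b\|_{L_a}\le(\nu L/V)\sum_\ell(\ell/k)^{\beta/2}\le C\beta^{-2}L\eta/t$ for an absolute constant $C$. For large $C_2$ we conclude that
\begin{equation}\label{eq:mom}
\E w=1,\qquad\|w\|_{L_2}\le\kappa,\qquad\|b\|_{L_a}\le\eta/10.
\end{equation}

\medskip
\noindent\textbf{Step 3 (Proof of (a) and (b)).} Process the matrices in order. Let $b_i,w_i$ be the quantities of Step 1 for $A_i$, with $S$ the sum of the previously accepted matrices. Accept $A_i$ if $b_i\le1/2$ and $w_i\le10\kappa/\eta$, and let $T$ be the set of rejected indices. By \eqref{eq:mom}, each conditional probability of rejection is at most $\eta^2/25+\eta^2/100=\eta^2/20$. Thus $\E e^{2|T|}\le\exp\{(e^2-1)t/20\}\le e^t$, and $\Pr(|T|>t)\le e^{-t}$.

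Let $\xi_i=(1+3b_i)w_i\mathbf 1(i\notin T)$. By \eqref{eq:step},
\[
n\lambda_{\max}(S_T)\le2V+\sum_i\xi_i.
\]
We have $0\le\xi_i\le25\kappa/\eta$. Given the past, $\xi_i$ has mean at most $1+\kappa\eta$ and second moment at most $7\kappa^2$. For $\lambda=\eta/(25\kappa)$, the conditional mean of $e^{\lambda\xi_i}$ is then at most $\exp\{\lambda(1+\kappa\eta)+7\kappa^2\lambda^2\}$. Markov's inequality gives $\sum_i\xi_i\le n(1+27\kappa\eta)$ with probability at least $1-e^{-t}$. This proves (a).

For (b), accept $A_i$ whenever $b_i\le1/2$. By \eqref{eq:mom}, the probability of any rejection is at most $n5^{-a}$. The two conditional moment bounds for $\xi_i$ still hold. Chebyshev's inequality for the martingale part of $\sum_i\xi_i$ gives $\sum_i\xi_i\le n(1+4\kappa\eta)$ with probability at least $1-1/t$.

\medskip
\noindent\textbf{Step 4 (Proof of (c)).} Let $z_i$ be independent fair $\{0,1\}$ variables, independent of the sample, and put $A_i'=2z_iA_i$. Let $b_i,w_i$ now be the quantities of Step 1 for $A_i'$, with $S=-\sum_{l<i}A_l'$. Put $\zeta_i=(1-3b_i)_+w_i$. Subtracting $A_i'$ lowers $\Phi$ by at least $\zeta_i$. This follows from \eqref{eq:step} if $b_i\le1/3$, and from monotonicity otherwise. Hence
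\[
\lambda_{\min}\Big(\sum_iA_i'\Big)\ge\sum_i\zeta_i-2V.
\]
By \eqref{eq:mom}, given the past, $\zeta_i$ has mean at least $1-\kappa\eta$ and second moment at most $2\kappa^2$. As $\zeta_i\ge0$, the conditional mean of $e^{-\eta\zeta_i}$ is at most $\exp\{-\eta+(\kappa+\kappa^2)\eta^2\}$. With $C_3=\kappa+\kappa^2+4$, Markov's inequality gives
\begin{equation}\label{eq:half}
\Pr\Big\{\lambda_{\min}\Big(\sum_iA_i'\Big)<n(1-C_3\eta)\Big\}\le e^{-2t}.
\end{equation}
Let $\mathcal E$ be the event that $x^\T S_Tx<1-C_3\eta$ for some unit vector $x$ and some $|T|\le t$. Condition on a sample in $\mathcal E$, and fix such $x$ and $T$. With probability at least $2^{-t}$, $z_i=0$ for all $i\in T$. Independently, by symmetry, $\sum_{i\notin T}(2z_i-1)x^\T A_ix\le0$ with probability at least $1/2$. Together these imply the event in \eqref{eq:half}. Hence $\Pr(\mathcal E)\le2^{t+1}e^{-2t}\le2e^{-t}$.

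\medskip
\noindent\textbf{Step 5 (Proof of (d)).} Suppose that the events in (a) and (c) occur, and let $T_0$ be the set from (a). The objective in \eqref{eq:trim} is at most $(1+C\eta)/(1-C\eta)$ at $T_0$, and so also at $\hat T$. Therefore
\[
(1-C\eta)I\preceq S_{\hat T}\preceq\frac{1+C\eta}{1-C\eta}\,S_{T_0}\preceq\frac{(1+C\eta)^2}{1-C\eta}\,I.\qedhere
\]
\end{proof}

The third lemma constructs the distributions used in all our lower bounds.

\begin{lemma}\label{lem:hard}
There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Let $h$ be a moment profile, and let $1\le k\le p'$ and $Q\ge1$ be integers. Consider the symmetric $p'\times p'$ matrices
\[
\Gamma=\diag(\Gamma_1,\dots,\Gamma_{\lfloor p'/k\rfloor},I),\qquad\Gamma_l\in\mathbb R^{k\times k},\qquad\|\Gamma-I\|\le c_0,
\]
where the last block may be empty. There are laws $P_\Gamma$ on $\mathbb R^{p'\times Q}$, satisfying Assumption \ref{as:h} and having covariance $I_Q\otimes\Gamma$, such that
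\[
\KL(P_\Gamma\,\|\,P_{\Gamma'})\le C\,r(k\wedge Q)\,\|\Gamma-\Gamma'\|_\F^2.
\]
\end{lemma}

\begin{proof}
Write $m=k\wedge Q$ and $\rho=\lceil r(m)\rceil$, so that $\rho\le m$.

\medskip
\noindent\textbf{Step 1 (Truncated Gaussians with a prescribed covariance).} Let $\mathcal K$ be the convex set of symmetric $k\times k$ matrices $\Theta$ with $\|\Theta-I\|\le1/2$. For $\Theta\in\mathcal K$, let $W\in\mathbb R^{k\times\rho}$ have independent $N(0,\Theta)$ columns. Define
\[
\mathcal A=\{\|W\|^2>C_4k\},\qquad\bar W=W\mathbf 1_{\mathcal A^c},\qquad f(\Theta)=\rho^{-1}\E(WW^\T\mathbf 1_{\mathcal A}).
\]
Thus $\rho^{-1}\E(\bar W\bar W^\T)=\Theta-f(\Theta)$. Since $\rho\le k$, Gaussian concentration of the spectral norm gives $\Pr(\mathcal A)\le e^{-cC_4k}$ for large $C_4$. Also, $\|W\|_\F^2/\rho$ has $L_4$ norm at most $Ck$.

The score of $W$ in a symmetric direction $H$ has variance
\[
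\tfrac\rho2\|\Theta^{-1/2}H\Theta^{-1/2}\|_\F^2\le2k\|H\|_\F^2.
\]
Differentiating under the expectation and applying H\"older's inequality, we get
\[
\|f(\Theta)\|_\F\le Ck\Pr(\mathcal A)^{1/2},\qquad
\|f'(\Theta)H\|_\F\le Ck^{3/2}\Pr(\mathcal A)^{1/4}\|H\|_\F.
\]
Choose the absolute constant $C_4$ so that these bounds are at most $1/4$ and $\|H\|_\F/2$ for all $k\ge1$. If $\Lambda$ is symmetric and $\|\Lambda-I\|\le1/4$, the map $\Theta\mapsto\Lambda+f(\Theta)$ sends $\mathcal K$ into itself and is a contraction in the Frobenius norm. Its fixed point $\Theta(\Lambda)$ satisfies
\begin{equation}\label{eq:fixed}
\rho^{-1}\E(\bar W\bar W^\T)=\Lambda,\qquad\|\Theta(\Lambda)-\Theta(\Lambda')\|_\F\le2\|\Lambda-\Lambda'\|_\F.
\end{equation}

\medskip
\noindent\textbf{Step 2 (Construction).} Let $\delta\in(0,1)$ be an absolute constant, chosen in Step 3. Set $c_0=\delta/4$ and $\Lambda_l=I+(\Gamma_l-I)/\delta$. Draw $W_l$ with parameter $\Theta(\Lambda_l)$, and draw $O_l$ uniformly among the $Q\times\rho$ matrices with orthonormal columns. Let $Z\in\mathbb R^{p'\times Q}$ have $l$th block of rows
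\[
Z_l=\sqrt{Q/\rho}\ \bar W_lO_l^\T,
\]
and standard Gaussian entries in any remaining rows. Let $G$ be a standard Gaussian matrix. All these draws are independent. Define $P_\Gamma$ as the law of
\[
X=\sqrt{1-\delta}\,G+\sqrt\delta\,Z.
\]
The entries of $O_l$ are centered and uncorrelated, with variance $1/Q$. By \eqref{eq:fixed}, $Z_l$ has covariance $I_Q\otimes\Lambda_l$, and so $X$ has covariance $I_Q\otimes\Gamma$.

The conditional law of $X$ given the $W_l$ does not depend on $\Gamma$. The data processing inequality and \eqref{eq:fixed} give
\[
\KL(P_\Gamma\,\|\,P_{\Gamma'})\le\rho\sum_l\KL\big\{N(0,\Theta(\Lambda_l))\,\|\,N(0,\Theta(\Lambda_l'))\big\}\le C\rho\,\delta^{-2}\|\Gamma-\Gamma'\|_\F^2.
\]

\medskip
\noindent\textbf{Step 3 (Moments).} Let $\|H\|_\F=1$, with blocks of rows $H_l$, and put $\xi=\sum_l\langle H_l,Z_l\rangle$. We show that, for $s\ge2$,
\begin{equation}\label{eq:xi}
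\|\xi\|_{L_s}^2\le\frac{Cs}{\rho}\min\{k,\ \rho+s,\ Q\}.
\end{equation}
Realize $O_l$ through the polar decomposition $G_l=O_l(G_l^\T G_l)^{1/2}$ of a standard Gaussian $Q\times\rho$ matrix. The two factors are independent, and $\E(G_l^\T G_l)^{1/2}=\mu I$ by rotation invariance. We have $\E\tr(G_l^\T G_l)=Q\rho$ and $\E\tr(G_l^\T G_l)^2=Q\rho(Q+\rho+1)$. H\"older's inequality gives $(Q\rho)^3\le(\mu\rho)^2Q\rho(Q+\rho+1)$, so $\mu^2\ge Q/3$.

Since $O_l=\E(G_l\mid O_l)/\mu$, Jensen's inequality allows us to replace $O_l$ by $G_l/\mu$ in bounding $\|\xi\|_{L_s}$. Conditioning on the $W_l$ then gives
\[
\|\xi\|_{L_s}^2\le\frac{3s}{2\rho}\Big\|\sum_l\|H_l^\T\bar W_l\|_\F^2\Big\|_{L_{s/2}}.
\]
The sum is at most $C_4k$ by truncation. It is also at most $\sum_l\|H_l^\T W_l\|_\F^2$, which is a combination of $\chi^2_\rho$ variables with nonnegative weights of total at most $3/2$. With \eqref{eq:gauss}, this proves the first two bounds in \eqref{eq:xi}.

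For the third, condition on the $O_l$. The matrix $2\bar W_l-W_l$ has the same law as $W_l$, because the truncation event is symmetric. As $\bar W_l$ is the average of these two matrices, removing the truncation does not decrease the $L_s$ norm of $\xi$. Without truncation, $\xi$ is conditionally Gaussian with variance at most $\frac{3Q}{2\rho}\sum_l\|H_lO_l\|_\F^2\le\frac{3Q}{2\rho}$. This completes the proof of \eqref{eq:xi}.

Put $s'=s\wedge m$. The right side of \eqref{eq:xi} is at most $Cs(1+s'/\rho)$. If $s'\ge4$, then \eqref{eq:r} gives $s'/\rho\le h(s')^2/s'\le h(s)^2/s$. Otherwise $s'/\rho<4\le4h(s)^2/s$. Including the remaining Gaussian rows, we obtain $\|\langle H,Z\rangle\|_{L_s}\le C_5h(s)$, with $C_5$ absolute and independent of $\delta$. Hence
\[
\|\langle H,X\rangle\|_{L_s}\le(2^{-1/2}+C_5\sqrt\delta)\,h(s),\qquad\|\langle H,X\rangle\|_{L_2}\ge\sqrt{1-\delta}.
\]
Assumption \ref{as:h} follows when $\delta$ is small enough.
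\end{proof}

We apply Lemma \ref{lem:hard} with $p'=p_j$ and $Q=D/p_j$, and read $X$ as the unfolding of an array along mode $j$. The covariance of the array is then separable, with $j$th factor $\Gamma$ and all other factors equal to the identity. Also $k\wedge Q=k\wedge q$.

\begin{lemma}\label{lem:fano}
There is an absolute constant $c>0$ with the following property. Let $k\le p_j$, $0<\tau\le c_0$ and $n\tau^2\le ck/r(k\wedge q)$. Consider the laws $P_\Gamma$ with $\Gamma=I+\tau xx^\T$, where either $x=0$, or $x$ has entries $\pm k^{-1/2}$ in its first $k$ coordinates and zeros elsewhere. Every estimator has $\Pr(\|\hat\Sigma-\Sigma\|\ge\tau/3)\ge2/5$ under one of these laws.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hard}, the divergences between the laws of the sample are at most $Cck$. If $k$ exceeds an absolute constant, Hoeffding's inequality for random signs provides at least $e^{k/20}$ such unit vectors with $|\langle x,x'\rangle|\le1/2$. The corresponding covariances are at least $\tau\sqrt3/2$ apart in the spectral norm, and Fano's inequality gives the claim for small $c$. For the remaining $k$, apply Le Cam's bound to $x=0$ and one nonzero $x$.
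\end{proof}

\section{Proof of Theorems}
\subsection{Proof of Theorem \ref{th:upper}}\label{pf:upper}
Fix a mode $j$. The matrix $U_i$ has covariance $\Omega\otimes\Sigma_j$ for a positive definite $\Omega$. Its block $U_i[k,m]$ has covariance $\Omega[m]\otimes\Sigma_j[k]$, where $[\cdot]$ denotes a leading principal block. Call level $l$ \emph{good} if $M_l$ and $M_l'$ are positive definite and both $M_l^{-1}\Sigma_j[m_l]$ and $(M_l')^{-1}\Omega[m_l]$ have extreme eigenvalue ratio at most $3$. Level $0$ is good.

Every update, including the final one, averages $k\times k$ matrices $UM^{-1}U^\T$, where $U$ is $k\times m$ and $m\ge(k\wedge q)/2$. Condition on the earlier batches and suppose that the previous level is good. Then Lemma \ref{lem:norm} applies with $\omega=3$. For $\ell\le k$ we have $\ell\wedge m\ge(\ell\wedge q)/2$. So \eqref{eq:comp2}, \eqref{eq:rgrowth} and \eqref{eq:L} give
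\begin{equation}\label{eq:apply}
\|P\tilde AP\|_{L_2}\le\frac{C\ell}{r(\ell\wedge q)}\le CL_\beta(\ell/p)^\beta=CL_\beta(k/p)^\beta(\ell/k)^\beta.
\end{equation}
This is \eqref{eq:hered} with $a=2$ and $L=CL_\beta(k/p)^\beta$. For large $C_0$ we have $t(k)\ge C_2\beta^{-2}L$. Let $n'$ be the batch size. By Lemma \ref{lem:barrier}(d) and the equivariance of $\Trim$, the update estimates a positive multiple of the relevant block with relative error at most $C\sqrt{t(k)/n'}$, provided $t(k)/n'$ is small. The conditional probability of failure is at most $4e^{-t(k)}\le4/t(k)$.

Since $L_\beta\ge p^\beta$, we have $t(k)\ge C_0\beta^{-2}k^\beta$. Also $m_l\ge2^{l-1}$. The failure probabilities over all levels and modes therefore sum to at most
\[
\frac{Cd\beta^2}{C_0}\sum_{l\ge0}2^{-\beta l}\le\frac{C'd}{C_0},
\]
which is below $1/6$ for large $C_0$. Fix such a $C_0$.

Next, $m_l\le2p\,2^{-(J-l)}$, so $t(m_l)\le4C_0\beta^{-2}L_\beta2^{-\beta(J-l)}$. Moreover $(x+1)^22^{-\beta x}\le C\beta^{-2}$ for $x\ge0$. Hence $n\ge C\beta^{-4}L_\beta$, with $C$ large, makes every ratio $t(m_l)/|\mathcal B_l|$ small enough that the relative error is at most $1/2$. By induction all levels are good unless one of the failures above occurs. The final update then gives, for some $\lambda_j>0$,
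\[
(1-\eta)\lambda_j\Sigma_j\preceq\tilde\Sigma_j\preceq(1+\eta)\lambda_j\Sigma_j,\qquad\eta=C\beta^{-1}\sqrt{L_\beta/n}\le1/2.
\]
By Chebyshev's inequality, $\hat\sigma^2$ estimates the $(1,1)$ entry of $\Sigma$ with relative error at most $\sqrt6\,h(4)^2/\sqrt n$, with probability at least $5/6$. The scalars $\lambda_j$ cancel in \eqref{eq:est}, and Kronecker products preserve the order of positive semidefinite matrices. Thus $\Delta(\hat\Sigma)\le C\eta$ with probability at least $2/3$.\qed

\subsection{Proof of Theorem \ref{th:fast}}
Put $N=p/q^\gamma$ and $\beta=(1-\gamma)/2>0$, so that $N\ge p^{2\beta}$. Let $a=(c_1+C_6)\log(ep)$, where $C_6\ge2$ depends only on $d$ and is fixed below. We first strengthen \eqref{eq:apply} to
\begin{equation}\label{eq:apply2}
\|P\tilde AP\|_{L_a}\le CN(\ell/p)^\beta.
\end{equation}
Let $\ell'=\ell\wedge q$, and use \eqref{eq:comp1} with $s=2a\vee\ell'$. Since $m\ge\ell'/2$,
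\[
\|P\tilde AP\|_{L_a}\le Cs^{2/\theta}\frac{\ell}{\ell'^2}=C\Big(\frac s{\ell'}\Big)^{2/\theta}\frac{\ell}{\ell'^\gamma}.
\]
If $\ell\ge\log p$, then $\ell'\ge\frac12\log(ep)$, so $s/\ell'$ is bounded. Also $q/\ell'\le p/\ell$ gives $\ell/\ell'^\gamma\le N(\ell/p)^{1-\gamma}\le N(\ell/p)^\beta$. If $\ell<\log p$, the right side is at most $C\log^3(ep)\le C'p^\beta\le C'Np^{-\beta}$. This proves \eqref{eq:apply2}.

Now repeat Section \ref{pf:upper} with $N$ in place of $L_\beta$. The integers $t(k)$ serve only as parameters of the analysis. Parts (b) and (c) of Lemma \ref{lem:barrier} show that an untrimmed update has relative error at most $C\sqrt{t(k)/n'}$, except with probability at most $3/t(k)+n'5^{-a}$. The terms $3/t(k)$ sum to at most $1/12$ for large $C_0$, as before. The other terms sum to at most $2dn5^{-a}\le2de^{-C_6}$, because $n\le p^{c_1}$. This is at most $1/12$ for large $C_6$. The rest of the argument is unchanged.\qed

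\subsection{Proof of Theorem \ref{th:lower} and Corollary \ref{cor:main}}
Apply Lemma \ref{lem:fano} to the largest mode, with $k=p$ and $\tau=7\varepsilon\le c_0$. In that family $\|\Sigma\|\le2$, so $\Delta(\hat\Sigma)\le\varepsilon$ implies $\|\hat\Sigma-\Sigma\|\le2\varepsilon<\tau/3$. An estimator that succeeds with probability $2/3$ therefore requires $49n\varepsilon^2>cp/r(q)$. This proves Theorem \ref{th:lower} and the lower bounds in the corollary.

Theorem \ref{th:upper} gives $n^*(\varepsilon)\lesssim L_\beta(\beta^{-2}\varepsilon^{-2}+\beta^{-4})$ for every $\beta\in(0,1]$. Recall that $q/(\ell\wedge q)\le p/\ell$ for $\ell\le p$. For (a), take $\beta=1/\log(ep)$; then \eqref{eq:rgrowth} gives $L_\beta\le4e\,p/r(q)$. For (b), \eqref{eq:regular} gives $L_\beta\le C_hp/r(q)$. For (c), $\ell/r(\ell\wedge q)\asymp1\vee\{\ell/(q\wedge s_0)\}$, so $L_\beta\asymp p^\beta\vee\{p/(q\wedge s_0)\}=p/(q\wedge s_0)$.\qed

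\subsection{Proof of Theorem \ref{th:band}}
\textbf{Step 1 (Reduction to the factors).} We use partial traces, as in \citet{APT} and \citet{LP}. Let $X_{(j)}$ be the full unfolding along mode $j$. Put $A=(p_j/D)X_{(j)}X_{(j)}^\T$ and $\Gamma_j=\E A$. Then
\[
\Gamma_j=\Sigma_j\prod_{i\ne j}\frac{\tr\Sigma_i}{p_i},\qquad
\Sigma=\Big(\frac{\tr\Gamma_1}{p_1}\Big)^{1-d}\Gamma_d\otimes\dots\otimes\Gamma_1.
\]
The eigenvalues of $\Gamma_j$ lie in $[\varepsilon_0^d,\varepsilon_0^{-d}]$. Given symmetric estimates $\hat\Gamma_j$, clip their eigenvalues to this interval. This does not increase the Frobenius error and at most doubles the spectral error. Substitute the clipped matrices into the formula for $\Sigma$. Changing one factor at a time gives
\begin{equation}\label{eq:factors}
\frac{\|\hat\Sigma-\Sigma\|_\F^2}{D}\lesssim\sum_j\frac{\|\hat\Gamma_j-\Gamma_j\|_\F^2}{p_j},\qquad
\|\hat\Sigma-\Sigma\|^2\lesssim\sum_j\|\hat\Gamma_j-\Gamma_j\|^2.
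\end{equation}

\medskip
\noindent\textbf{Step 2 (Upper bounds).} Fix $k\le p_j$. Divide $\{1,\dots,p_j\}$ into consecutive intervals $I_1,\dots,I_B$ of length $k$, the last possibly shorter. Call the sets $I_l$ and $I_l\cup I_{l+1}$ \emph{windows}. Write $H_{\mathcal W}$ for the principal block of $H$ on a window $\mathcal W$, padded with zeros when it appears in a sum. The block tridiagonal part of $H$ is $H$ itself if $B=1$, and otherwise equals
\begin{equation}\label{eq:tri}
\sum_{l<B}H_{I_l\cup I_{l+1}}-\sum_{1<l<B}H_{I_l}.
\end{equation}
This plays the role of the block decomposition in \citet{CZZ}. It discards only entries more than $k$ places from the diagonal, and none if $k=p_j$. For $H=\Gamma_j$, the discarded part has squared Frobenius norm $O(p_jk^{-2\alpha_j-1})$. By the row sum bound, its spectral norm is $O(k^{-\alpha_j})$.

Apply Lemma \ref{lem:norm} to the rows of $X_{(j)}$ in a window, with $M=(D/p_j)I$ and $\omega=\varepsilon_0^{-2d}$. Together with \eqref{eq:rgrowth}, it gives $\|A_{\mathcal W}\|_{L_2}\lesssim nv(k)$ and $\|\tr A_{\mathcal W}\|_{L_2}\lesssim k$. Hence
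\[
\E\|A_{\mathcal W}\|_\F^2\le\E(\|A_{\mathcal W}\|\tr A_{\mathcal W})\lesssim knv(k).
\]
Let $\hat\Gamma_j$ be the block tridiagonal part of the sample average of $A$. There are $O(p_j/k)$ windows, so its total variance is $O(p_jv(k))$. Minimizing over $k$ and using \eqref{eq:factors} gives the upper bound on $R_\F$.

Now let $h$ be regular. By \eqref{eq:comp2} and \eqref{eq:regular}, each normalized block $A_{\mathcal W}$ satisfies \eqref{eq:hered} in dimension $|\mathcal W|$, with $a=2$ and $L\lesssim nv(k)$. Choose $k$ to attain $\psi_j(2\alpha_j)$, and let $t=\lceil C\{nv(k)+\log(ep)\}\rceil$ with $C$ large. Note that $nv(k)\ge1$. If $t/n$ exceeds a small constant for some mode, the claimed rate is of order one and $\hat\Sigma=I$ attains it. Otherwise estimate each window by $\Trim_t$. By Lemma \ref{lem:barrier}(d) and a union bound, with probability at least $2/3$ all windows in all modes have error $O(\sqrt{t/n})$. Insert these estimates into \eqref{eq:tri}. The windows there form three families of pairwise disjoint sets, so the resulting error is at most three times the largest window error. Adding the bias and using \eqref{eq:factors} gives the upper bound on $R_2$.

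\medskip
\noindent\textbf{Step 3 (Lower bounds).} Fix $j$ and $u>0$. Let $k$ be the largest integer not exceeding $p_j$ such that $v(k)\le k^{-u}$. It exists because $v(1)=1/n$. If $k<p_j$, then $(k+1)^{-u}<v(k+1)\le2v(k)$. In all cases, therefore,
\[
\psi_j(u)\le4v(k).
\]

For $R_\F$, take $u=2\alpha_j+1$ and $\tau=c\sqrt{v(k)/k}\le ck^{-\alpha_j-1}$. In Lemma \ref{lem:hard}, let each $\Gamma_l$ equal $I$ plus $\tau$ times a symmetric matrix of signs. Then $\|\Gamma-I\|\le k\tau\le c$, and $\Gamma\in\mathcal M(\alpha_j)$ for small $c$. There are at least $p_jk/4$ free signs. Changing one of them gives a divergence of at most $Cnr(k\wedge q)\tau^2=Cc^2$ between the laws of the sample. Within this family, $\|\Sigma-\Sigma'\|_\F^2/D=\|\Gamma-\Gamma'\|_\F^2/p_j$. Assouad's lemma yields
\[
R_\F\gtrsim k\tau^2\gtrsim\psi_j(2\alpha_j+1).
\]

For $R_2$, take $u=2\alpha_j$ and $\tau=c\sqrt{v(k)}\le ck^{-\alpha_j}$. The matrices in Lemma \ref{lem:fano} have off-diagonal entries of size at most $\tau/k\le ck^{-\alpha_j-1}$, all within the first block. They belong to $\mathcal M(\alpha_j)$ for small $c$, and that lemma gives $R_2\gtrsim\tau^2\gtrsim\psi_j(2\alpha_j)$.

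Finally, apply Lemma \ref{lem:hard} to the largest mode with block size one and $\Gamma=I+\tau e_ie_i^\T$, $1\le i\le p$, where $\tau^2=c\{1\wedge(\log p)/n\}$. These $p$ covariances are $\tau$ apart, and the divergences between the laws of the sample are at most $Cc\log p$. If $p$ exceeds an absolute constant, Fano's inequality gives $R_2\gtrsim1\wedge(\log p)/n$. For smaller $p$ this already follows from $R_2\gtrsim\psi_j(2\alpha_j)\ge1/n$. Since $d$ is fixed, the largest of these lower bounds has the claimed order.\qed

\end{document}
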